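\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\te}{\widetilde{\epsilon}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Err}{\mathrm{Err}}

\begin{document}

\title{A short proof of adaptive robust efficiency\\
for sequential estimation in nonparametric autoregression}
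\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an autoregression whose coefficient is an unknown smooth function of
time. Arkoun, Brua and Pergamenshchikov found the Pinsker constant for its robust
quadratic risk and showed that a sequential model selection procedure attains this
constant adaptively. We give a short self-contained proof of both statements, for
the same procedure. For the lower bound we use a prior that lies entirely inside
the parameter set, so no remainder has to be estimated. For the upper bound we
reduce the sequential construction to two martingale estimates, which control the
loss and the selection criterion at the same time. Beyond elementary facts, the
only result used without proof is Burkholder's inequality. The argument also shows
that the penalty coefficient may be zero and that the procedure may search over
polynomially many weight vectors.
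\end{abstract}

\section{Introduction}

\subsection{Problem and motivations}

Suppose that one observes
\begin{equation}\label{model}
y_j=S(x_j)y_{j-1}+\xi_j,\qquad x_j=a+\frac{(b-a)j}{n},\qquad 1\le j\le n.
\end{equation}
Here $y_0$ is a constant, and the $\xi_j$ are i.i.d.\ with a density $p$ known only
to lie in a family $\cP$. An estimator $\wh S$ of the function $S$ is judged by the
robust risk
\[
\cR^*(\wh S,S)=\sup_{p\in\cP}\E_{p,S}\|\wh S-S\|^2,\qquad
\|f\|^2=\int_a^b f^2(x)\,dx .
\]
The choice $S=\sum_i\beta_i\psi_i$ covers parametric models whose dimension is
unknown and may exceed $n$.

Minimax pointwise rates for \eqref{model} were obtained in \cite{MPR}, and adaptive
sequential pointwise estimators in \cite{Arkoun,AP}. From the latter, Arkoun, Brua
and Pergamenshchikov \cite{ABP19} built a model selection procedure and proved an
oracle inequality for it. In \cite[Theorems 4.1, 4.2 and Corollary 4.1]{ABP21} they
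showed that this procedure is asymptotically minimax over Sobolev classes, with a
constant of Pinsker's type \cite{Pinsker}. Our aim is a simpler proof of that result.

The proof in \cite{ABP21}, the only one known to us, follows the scheme of
\cite{GP}. Its lower bound uses a smoothly truncated Gaussian prior. That prior
leaves the Sobolev ellipsoid, so the estimator must be projected and the escaping
mass must be bounded by a concentration inequality. The same remainder appears in
the classical proof of Pinsker's theorem (see \cite{Allard} for a recent
quantitative version). The upper bound imports the oracle inequality and the
analysis of the stopping times from \cite{ABP19}. It then needs a second stochastic
analysis, for the oracle estimator, and several lemmas on discrete Fourier
coefficients.

\subsection{Main tools}

For the lower bound we split the frequencies into blocks of a \emph{fixed} length
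$N$ and put on each block a prior carried by a thin spherical shell. The energy of
a block is then bounded surely, as it would be for random signs. Yet for large $N$
the Fisher information is almost that of a Gaussian law with the same energy. So
the prior is carried by the parameter set, and the van Trees inequality gives the
sharp constant directly.

For the upper bound we prove one estimate for linear forms, and one for diagonal
quadratic forms, in the errors of the empirical Fourier coefficients
(Proposition~\ref{P.forms}). These estimates hold on the whole probability space.
They already absorb the failure of the stopping rules, the local bias and the
aliasing. It follows that the loss and the criterion are both close to the same
nonrandom function of the weights, and it remains only to evaluate this function at
one point.

The ingredients have the following origins. The van Trees inequality \cite{GL} was
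applied to Pinsker's problem in \cite{BL}. Spheres in high dimension go back to Stein
\cite{Stein}, blocks of frequencies to Efromovich and Pinsker \cite{EP}, and priors
of small Fisher information on a ball to Bickel \cite{Bickel} (see also \cite{KM}).
The prior variances and the final bias--variance computation are Pinsker's. The
uniform comparison of a criterion with the risk is the method of Li \cite{Li}. The
variables $\eta_l$ and the martingale decomposition of their quadratic forms are
taken from \cite{ABP19}, and we prove what we need about them. Our notation $\prec$
is a moment version of the stochastic domination of \cite{EKY}.

\subsection{Organization of the paper}

Sections~\ref{S.seq} and~\ref{S.sel} recall the procedure, and Section~\ref{S.main}
states the results. Section~\ref{S.vt} contains the van Trees inequality. The lower
and upper bounds are proved in Sections~\ref{S.low} and~\ref{S.up}. Three short
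auxiliary arguments are collected in the Appendix, which ends with a comment on the
noise class.

\section{Sequential pointwise estimation}\label{S.seq}

Fix $0<\epsilon<1$ and $L>0$, and write $|\cdot|_*$ for the supremum norm. The
function $S$ is assumed to lie in
\[
\Theta_{\epsilon,L}=\{S\in C^1[a,b]:\ |S|_*\le1-\epsilon,\ |\dot S|_*\le L\}.
\]
The family $\cP$ may depend on $n$. It consists of densities with mean $0$ and
variance $1$, and
\begin{equation}\label{moments}
\sup_{p\in\cP}\E_p|\xi_1|^\ell=O(n^{\bb})\qquad\text{for all }\ell\ge2,\ \bb>0 .
\end{equation}

Let $d=d_n$ be odd with $d/\sqrt n\to1$, and let $z_l=a+(b-a)l/d$. For
$1\le l\le d$ the value $S(z_l)$ is estimated from the \emph{window}
$k_{1,l}\le j\le k_{2,l}$, where
\[
k_{1,l}=[n(l-\tfrac12)/d]+1,\qquad k_{2,l}=[n(l+\tfrac12)/d]\wedge n .
\]
The windows are disjoint. Fix $0<\mu_0<1$ and put
\[
\q=[(n/(2d))^{\mu_0}],\qquad \iota_l=k_{1,l}+\q,\qquad m_l=k_{2,l}-\iota_l,\qquad
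\te=\frac1{2+\ln n}.
\]
The beginning of the window gives a pilot estimator and a threshold,
\[
\wh S_l=\frac{\sum_{j=k_{1,l}}^{\iota_l}y_{j-1}y_j}{\sum_{j=k_{1,l}}^{\iota_l}y_{j-1}^2},
\qquad H_l=\frac{(1-\te)\,m_l}{1-\wt S_l^{\,2}},
\]
where $\wt S_l$ is the point of $[-1+\te,1-\te]$ nearest to $\wh S_l$.
Let $u_{j,l}=y_{j-1}$ for $\iota_l<j<k_{2,l}$, and $u_{j,l}=\sqrt{H_l}$ for
$j=k_{2,l}$. Define $\tau_l\le k_{2,l}$ and $0<\varkappa_l\le1$ by
\[
\tau_l=\min\Big\{i>\iota_l:\sum_{\iota_l<j\le i}u_{j,l}^2\ge H_l\Big\},\qquad
\sum_{\iota_l<j<\tau_l}u_{j,l}^2+\varkappa_l^2u_{\tau_l,l}^2=H_l .
\]
With $\Gamma=\bigcap_{l=1}^d\{\tau_l<k_{2,l}\}$, the sequential estimator of $S(z_l)$ is
\begin{equation}\label{Y}
Y_l=\frac{\one_\Gamma}{H_l}\Big(\sum_{\iota_l<j<\tau_l}y_{j-1}y_j
+\varkappa_l\,y_{\tau_l-1}y_{\tau_l}\Big).
\end{equation}

\section{Model selection}\label{S.sel}

Put $T=b-a$. The trigonometric basis consists of $\phi_1=T^{-1/2}$ and, for $i\ge1$,
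\[
\phi_{2i}(x)=\sqrt{2/T}\,\cos\frac{2\pi i(x-a)}T,\qquad
\phi_{2i+1}(x)=\sqrt{2/T}\,\sin\frac{2\pi i(x-a)}T .
\]
For $1\le j\le d$ the empirical coefficients and their estimated variances are
\[
\wh\theta_j=\frac Td\sum_{l=1}^dY_l\,\phi_j(z_l),\qquad
s_j=\frac{T^2}{d^2}\sum_{l=1}^d\frac{\phi_j^2(z_l)}{H_l}.
\]
For $\lambda\in[0,1]^d$ let $\wh S_\lambda$ be the step function equal to
$\sum_{j\le d}\lambda_j\wh\theta_j\phi_j(z_l)$ on $(z_{l-1},z_l]$. Given a penalty
coefficient $\delta\ge0$, set
\[
J(\lambda)=\sum_{j=1}^d\lambda_j^2\wh\theta_j^{\,2}
-2\sum_{j=1}^d\lambda_j(\wh\theta_j^{\,2}-s_j)+\delta P(\lambda),\qquad
P(\lambda)=\sum_{j=1}^d\lambda_j^2s_j .
\]
The procedure of \cite{ABP19,ABP21} is
\begin{equation}\label{proc}
\wh S_*=\wh S_{\wh\lambda},\qquad
\wh\lambda=\operatorname*{argmin}_{\lambda\in\Lambda}J(\lambda).
\end{equation}
The set $\Lambda$ is indexed by the grid
$\cA=\{1,\dots,k^*\}\times\{\varepsilon,2\varepsilon,\dots,[\varepsilon^{-2}]\varepsilon\}$.
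The point $\alpha=(k,t)\in\cA$ gives the nonincreasing vector
\begin{equation}\label{weights}
\lambda_j=\one_{\{j<j_*\}}+\big(1-(j/\omega_\alpha)^k\big)\one_{\{j_*\le j\le\omega_\alpha\}},
\qquad \omega_\alpha=\omega_*+(c_kT^{2k}tn)^{1/(2k+1)},
\end{equation}
where $c_k=(k+1)(2k+1)/(\pi^{2k}k)$. The tuning parameters depend on $n$, and $j_*$,
$\omega_*$ may also depend on $\alpha$. We impose two conditions as $n\to\infty$.

\medskip\noindent
$\mathbf H_1$: \emph{$k^*\to\infty$, $\varepsilon\to0$, and the size of $\cA$ is at
most a fixed power of $n$. For each fixed $k$, and uniformly for $t$ in compact
subsets of $(0,\infty)$, we have $j_*\to\infty$ and
$j_*+|\omega_*|=o(n^{1/(2k+1)})$.}

\smallskip\noindent
$\mathbf H_2$: \emph{$\delta\to0$.}

\section{Main results}\label{S.main}

Fix an integer $k\ge2$ and $r>0$. With $\theta_j=\int_a^bS\phi_j\,dx$, the Sobolev
class is
\[
\cW_{k,r}=\Big\{S\in\Theta_{\epsilon,L}:\sum_{j\ge1}a_j\theta_j^2\le r\Big\},\qquad
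a_j=\sum_{i=0}^k\Big(\frac{2\pi[j/2]}T\Big)^{2i}.
\]
Put $k_1=2k/(2k+1)$ and
\[
l_k(r)=((2k+1)r)^{\frac1{2k+1}}\Big(\frac k{\pi(k+1)}\Big)^{k_1},\quad
\varsigma_*=\int_a^b(1-S^2(x))\,dx,\quad \upsilon(S)=(T\varsigma_*)^{-k_1}.
\]

\begin{theorem}\label{T.low}
Let $\cP$ contain the standard Gaussian density. Then, with the infimum taken over
all estimators,
\[
\liminf_{n\to\infty}\ n^{k_1}\inf_{\wh S}\sup_{S\in\cW_{k,r}}
\upsilon(S)\,\cR^*(\wh S,S)\ge l_k(r).
\]
\end{theorem}

\begin{theorem}\label{T.up}
Under \eqref{moments}, $\mathbf H_1$ and $\mathbf H_2$, the procedure \eqref{proc}
satisfies
\[
\limsup_{n\to\infty}\ n^{k_1}\sup_{S\in\cW_{k,r}}\upsilon(S)\,\cR^*(\wh S_*,S)\le l_k(r).
\]
\end{theorem}

Together the two theorems give the efficiency of $\wh S_*$, which uses neither $k$
nor $r$.

\begin{corollary}\label{C.eff}
Under the assumptions of both theorems,
\[
\lim_{n\to\infty}n^{k_1}\sup_{S\in\cW_{k,r}}\upsilon(S)\,\cR^*(\wh S_*,S)
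=\lim_{n\to\infty}n^{k_1}\inf_{\wh S}\sup_{S\in\cW_{k,r}}\upsilon(S)\,\cR^*(\wh S,S)
=l_k(r).
\]
\end{corollary}

By Parseval's identity the same holds for estimating the coefficients $(\beta_i)$ of
$S$ in any orthonormal basis $(\psi_i)$. This is the high-dimensional form of the
result in \cite{ABP21}.

\begin{remark}\label{R.hyp}
The hypotheses compare with those of \cite{ABP21} as follows.

(a) There $\cP$ is defined by $\E\xi_1^{2i}\le i!\,\varsigma^i$ for all $i\ge1$, with
$1\le\varsigma=n^{o(1)}$. This implies \eqref{moments}. That the class contains the
Gaussian density is stated and used in \cite{ABP21}, and it is true exactly when
$\varsigma\ge2$. We list it as an assumption because the lower bound can fail for
$\varsigma=1$ (Section~\ref{A.gauss}).

(b) There one requires $j_*\to\infty$, $\omega_*=O(j_*)$ and
$j_*=o((n/\varepsilon)^{1/(2k+1)})$, where $1/\varepsilon=n^{o(1)}$. If $j_*$ is common
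to all $\alpha$, this condition with $k+1$ in place of $k$ implies ours. If $j_*$
varies with $\alpha$, the condition has to be read as in $\mathbf H_1$, since the
variance computation in \cite{ABP21} also needs $j_*=o(\omega_\alpha)$. The choice of
$j_*$ and $\omega_*$ in the simulations of \cite{ABP21} satisfies $\mathbf H_1$.

(c) There the size of $\Lambda$ is $n^{o(1)}$. Also, the oracle inequality used there
has a remainder proportional to $1/\delta$, so that argument needs $\delta$ to
decrease slowly. We need neither restriction, and $\delta=0$ is allowed.
\end{remark}

\paragraph{Normalization.}
In the proofs we take $[a,b]=[0,1]$. To justify this, pass to the function
$S(a+T\,\cdot)$. The data are unchanged, while the loss, $\varsigma_*$ and $J$ are
divided by $T$. The quantities $L$, $a_j$, $r$, $t$ become $TL$, $T^{2k}a_j$,
$T^{2k-1}r$, $T^{2k}t$, and both sides of each theorem are multiplied by
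$T^{(2k-1)/(2k+1)}$. Of the rescaled $a_j$ the proofs use only that they are
nondecreasing and that $a_j\sim(\pi j)^{2k}$. Of the rescaled values of $t$ they use
only that these become dense in $(0,\infty)$.

Both bounds involve the bandwidth $\omega=\omega(\sigma)=(c_krn/\sigma)^{1/(2k+1)}$
associated with a noise level $\sigma>0$. By the definitions of $c_k$ and $l_k(r)$,
\begin{equation}\label{omega}
\frac r{(\pi\omega)^{2k}}=\frac k{(k+1)(2k+1)}\,\frac{\sigma\omega}n,\qquad
\frac k{k+1}\,\frac{\sigma\omega}n=l_k(r)\Big(\frac\sigma n\Big)^{k_1}.
\end{equation}
For vectors, $|\cdot|$ denotes the Euclidean norm.

\section{The van Trees inequality}\label{S.vt}

Let the noise be standard Gaussian and let $S=S_\theta=\sum_{j\le D}\theta_j\phi_j$.
Give $\theta\in\bbr^D$ a smooth compactly supported density $\mu$ with finite
informations $I_j=\int(\partial_j\mu)^2/\mu$. Write $\wt\E$ for the expectation over
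both $\theta$ and the noise.

\begin{lemma}\label{L.vt}
For every measurable function $g$ of the observations and every $j\le D$,
\[
\wt\E(g-\theta_j)^2\ge\frac1{F_j+I_j},\qquad
F_j=\sum_{i=1}^n\phi_j^2(x_i)\,\wt\E\,y_{i-1}^2 .
\]
\end{lemma}

\begin{proof}
We may assume that the left side is finite. The joint density $f(y,\theta)$ is
proportional to $\mu(\theta)\exp\{-\frac12\sum_i(y_i-S_\theta(x_i)y_{i-1})^2\}$, so
\[
U:=\frac{\partial\ln f}{\partial\theta_j}
=\sum_{i=1}^n\phi_j(x_i)y_{i-1}\xi_i+\partial_j\ln\mu(\theta).
\]
Given $\theta$, the terms of the sum are martingale differences. Hence
$\wt\E U^2=F_j+I_j$. Integration by parts in $\theta_j$ gives
$\wt\E(g-\theta_j)U=1$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\section{Lower bound}\label{S.low}

Fix $\kappa>1$. Lemma~\ref{L.prior} provides an integer $N$ and a smooth density
$\varrho$ on $\bbr^N$, carried by the ball $|u|^2\le N$, whose Fisher information in
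each coordinate is at most $\kappa$. Neither depends on $n$. Let
$\omega=\omega(\kappa)$, let $M$ be the largest integer with $MN<\omega$, and put
\[
v_i=\frac1n\Big(\Big(\frac\omega{iN}\Big)^k-1\Big),\qquad 1\le i\le M .
\]
As the prior on $\bbr^{MN}$ we take the law of
$\theta=(\sqrt{v_1}\,U_1,\dots,\sqrt{v_M}\,U_M)$, where the $U_i$ are independent with
density $\varrho$.

We first check that, for large $n$, \emph{every} $S_\theta$ in the support of the
prior belongs to $\cW_{k,r}$. The $i$th block of $\theta$ has squared length at most
$Nv_i$. A Riemann sum and \eqref{omega} therefore give
\[
\sum_ja_j\theta_j^2\le\sum_{i=1}^Ma_{iN}Nv_i
\sim\frac{\pi^{2k}\omega^{2k+1}}n\int_0^1(u^k-u^{2k})\,du=\frac r\kappa<r .
\]
Since $k\ge2$, an index $j$ of the $i$th block satisfies
$j^2\theta_j^2\le(iN)^2Nv_i\le N\omega^k/n$. Thus
\[
|S_\theta|_*+|\dot S_\theta|_*\le C\sum_jj|\theta_j|\le C\omega\sqrt{N\omega^k/n}=:h,
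\qquad h=O(\omega^{(1-k)/2})\to0 .
\]
So $S_\theta\in\Theta_{\epsilon,L}$, as required.

Next, $\wt\E y_i^2\le1+h^2\,\wt\E y_{i-1}^2$, whence
$\wt\E y_i^2\le(1-h^2)^{-1}+h^{2i}y_0^2$. By Lemma~\ref{L.trig}(i) and
$\phi_j^2\le2$, for large $n$ we get
\[
F_j\le\frac{n+2y_0^2}{1-h^2}\le\kappa n .
\]
Also $I_j\le\kappa/v_i$ in the $i$th block, and $\upsilon(S)\ge1$. Hence, by Bessel's
inequality and Lemma~\ref{L.vt}, every estimator satisfies
\[
\sup_{S\in\cW_{k,r}}\upsilon(S)\cR^*(\wh S,S)\ge\wt\E\|\wh S-S_\theta\|^2
\ge\sum_{i=1}^M\frac N{\kappa(n+1/v_i)}
=\frac N{\kappa n}\sum_{i=1}^M\Big(1-\Big(\frac{iN}\omega\Big)^k\Big).
\]
The last expression is asymptotic to $\frac k{k+1}\frac\omega{\kappa n}$, which equals
$\kappa^{k_1-2}\,l_k(r)\,n^{-k_1}$ by \eqref{omega}. Letting $n\to\infty$ and then
$\kappa\downarrow1$ proves Theorem~\ref{T.low}. \qed

\section{Upper bound}\label{S.up}

In this section $n$ is large. All estimates are uniform in $S\in\cW_{k,r}$, in
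$p\in\cP$, and in any indices or nonrandom vectors that occur. For a random variable
$X$ and a nonrandom $u\ge0$ we write
\[
X\prec u\quad\text{if}\quad(\E|X|^\ell)^{1/\ell}\le C_{\ell,\bb}\,n^{\bb}\,u
\quad\text{for all }\ell\ge2,\ \bb>0 .
\]
For example, $\xi_j\prec1$ and $1/\te\prec1$. We use four rules, which are verified
in Section~\ref{A.rules}.
\begin{itemize}
\item[(R1)] Such bounds may be summed, and any fixed number of them may be multiplied.
\item[(R2)] If $X_i\prec u$ for at most $n^C$ indices $i$, then $\max_i|X_i|\prec u$.
\item[(R3)] If $X_i\prec u_i$ are martingale differences, then
$\sum_iX_i\prec(\sum_iu_i^2)^{1/2}$.
\item[(R4)] If $X\prec n^{-c}$ for some $c>0$, then $\one_{\{|X|>\te^2\}}\prec1/n$.
\end{itemize}

Let $\cF_j=\sigma(\xi_1,\dots,\xi_j)$ and $\gamma_l=1-S^2(z_l)$. Both $\gamma_l$ and
$\varsigma_*$ lie in $[\epsilon,1]$. From
$|y_j|\le|y_0|+\sum_{i\le j}(1-\epsilon)^{j-i}|\xi_i|$ we get $\max_j|y_j|\prec1$. On the
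$l$th window, $|S(x_j)-S(z_l)|\le L/d$. Finally,
\begin{equation}\label{sizes}
m_l=\frac nd\,(1+O(\q/d))\ \ (l<d),\qquad m_d\sim\frac d2,\qquad
H_l\ge\frac{m_l}2\ge\frac d5 .
\end{equation}
In particular $\wh\varsigma:=nd^{-2}\sum_lH_l^{-1}$ never exceeds $6$. We begin with
the stopping rules.

\begin{lemma}\label{L.good}
There is an event $G\subset\Gamma$ with $\one_{G^c}\prec1/n$ on which
$\wh\varsigma=\varsigma_*+O(\te)$.
\end{lemma}

\begin{proof}
Let $\langle\cdot\rangle$ denote the average over $m$ consecutive indices $j$ of the
$l$th window. Then
\begin{equation}\label{lln}
\langle y_{j-1}\xi_j\rangle\prec m^{-1/2},\qquad
\gamma_l\langle y_{j-1}^2\rangle-1\prec m^{-1/2}.
\end{equation}
The first bound is (R3). For the second, square \eqref{model} to obtain
\[
\gamma_ly_{j-1}^2-1=(y_{j-1}^2-y_j^2)+\big(S^2(x_j)-S^2(z_l)\big)y_{j-1}^2
+\big(2S(x_j)y_{j-1}\xi_j+\xi_j^2-1\big).
\]
On the right, the first term telescopes, the second is $\prec1/d$, and the third is a
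martingale difference. As $m=O(d)$, this proves \eqref{lln}.

Apply \eqref{lln} to the ranges $k_{1,l}\le j\le\iota_l$ and $\iota_l<j<k_{2,l}$ for
every $l$. Let $G$ be the event that all $4d$ resulting quantities are at most $\te^2$
in absolute value. Each range has at least $\q$ elements, so $\one_{G^c}\prec1/n$ by
(R2) and (R4). On $G$ we have $|\wh S_l-S(z_l)|\le L/d+2\te^2$. Hence
$\wt S_l=\wh S_l$ and
\[
\frac{\gamma_lH_l}{m_l}=1-\te+O(\te^2),\qquad\text{whereas}\qquad
\frac{\gamma_l}{m_l}\sum_{\iota_l<j<k_{2,l}}y_{j-1}^2=1+O(\te^2).
\]
So the last sum exceeds $H_l$, which means that $\tau_l<k_{2,l}$. The first relation
and \eqref{sizes} also give
$\wh\varsigma=d^{-1}\sum_l\gamma_l+O(\te)=\varsigma_*+O(\te)$.
\end{proof}

The next statement concerns the errors $\zeta_j=\wh\theta_j-\theta_j$, $1\le j\le d$,
measured from the true Fourier coefficients of $S$.

\begin{proposition}\label{P.forms}
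For every nonrandom $v\in\bbr^d$,
\[
\sum_jv_j\zeta_j\prec\frac{|v|}{\sqrt n},\qquad
\sum_jv_j(\zeta_j^2-s_j)\prec\frac{|v|}n .
\]
\end{proposition}

\begin{proof}
For $\iota_l<j\le k_{2,l}$ put
$w_j=u_{j,l}(\one_{\{j<\tau_l\}}+\varkappa_l\one_{\{j=\tau_l\}})$. Then $w_j$ is
$\cF_{j-1}$-measurable and $\sum_jw_j^2=H_l$, where $H_l$ is
$\cF_{\iota_l}$-measurable. The variable $\eta_l=H_l^{-1}\sum_jw_j\xi_j$ is
$\cF_{k_{2,l}}$-measurable, and
\begin{equation}\label{eta}
\E(\eta_l\mid\cF_{\iota_l})=0,\qquad \E(\eta_l^2\mid\cF_{\iota_l})=H_l^{-1},\qquad
\eta_l\prec d^{-1/2}.
\end{equation}
The last bound follows from (R3), because $w_j/H_l\prec1/d$ for $j<k_{2,l}$ and
$|w_j|/H_l\le H_l^{-1/2}$ for $j=k_{2,l}$. Since $k_{2,l-1}<\iota_l$, the $\eta_l$ are
martingale differences.

On $\Gamma$ we have $Y_l=H_l^{-1}\sum_jw_jy_j$, and $w_jy_{j-1}=w_j^2$ unless
$j=\tau_l$. Off $\Gamma$ we have $Y_l=0$. So, everywhere,
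\[
|Y_l-S(z_l)-\eta_l|\le\frac Ld+\frac{\max_jy_j^2}{H_l}+(1+|\eta_l|)\one_{G^c}\prec\frac1d .
\]
By Lemma~\ref{L.trig}(ii), the bound $\prec1/d$ persists if $S$ is replaced by
$S_d=\sum_{j\le d}\theta_j\phi_j$. The matrix $\Phi=(\phi_j(z_l)/\sqrt d)_{j,l}$ is
orthogonal, and $\Phi/\sqrt d$ maps $(Y_l-S_d(z_l))_l$ to $\zeta$. Therefore
\[
\zeta=e+\varpi,\qquad e=\Phi\eta/\sqrt d,\qquad|\varpi|\prec1/d .
\]

By (R3), $v\cdot e=(\Phi^{\top}v)\cdot\eta/\sqrt d\prec|v|/d$. Also
$|v\cdot\varpi|\le|v||\varpi|$. As $d\sim\sqrt n$, this proves the first claim. It
also shows that $\max_j|e_j|\prec1/d$, so that
\[
\Big|\sum_jv_j(\zeta_j^2-e_j^2)\Big|\le|v|\,|\varpi|\,\max_j|2e_j+\varpi_j|
\prec\frac{|v|}{d^2}.
\]
Finally let $A=\Phi^{\top}\mathrm{diag}(v)\Phi$. Then $\sum_{l,i}A_{li}^2=|v|^2$ and
\[
d\sum_jv_j(e_j^2-s_j)
=\sum_l\Big(A_{ll}(\eta_l^2-H_l^{-1})+2\eta_l\sum_{i<l}A_{li}\eta_i\Big).
\]
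By \eqref{eta} the terms on the right are martingale differences. By (R3), applied
to the inner sum, the $l$th term is $\prec d^{-1}(\sum_iA_{li}^2)^{1/2}$. Applying (R3)
again, the whole sum is $\prec|v|/d$. This proves the second claim.
\end{proof}

We now compare the procedure with the nonrandom function
\[
\Upsilon(\lambda)=B(\lambda)+\frac{\varsigma_*|\lambda|^2}n,\qquad
B(\lambda)=\sum_{j=1}^d(1-\lambda_j)^2\theta_j^2 .
\]

\begin{proposition}\label{P.oracle}
For every $\bb>0$,
\[
\E\|\wh S_*-S\|^2\le(1+o(1))\min_{\lambda\in\Lambda}\Upsilon(\lambda)+O(n^{\bb-1}).
\]
\end{proposition}

\begin{proof}
Let $\Err(\lambda)=\sum_{j\le d}(\lambda_j\wh\theta_j-\theta_j)^2$. Let
$K=\sum_{j\le d}(\theta_j^2+2\theta_j\zeta_j)$, which does not depend on $\lambda$.
Substituting $\wh\theta=\theta+\zeta$ gives
\begin{align*}
\Err&=B+P-2\sum_j\lambda_j(1-\lambda_j)\theta_j\zeta_j+\sum_j\lambda_j^2(\zeta_j^2-s_j),\\
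J+K&=B+(1+\delta)P+2\sum_j(1-\lambda_j)^2\theta_j\zeta_j
+\sum_j(\lambda_j^2-2\lambda_j)(\zeta_j^2-s_j).
\end{align*}
In the two linear sums the coefficient vectors have length at most $\sqrt\Upsilon$.
In the two quadratic sums they have length at most
$2|\lambda|\le2\sqrt{n\Upsilon/\epsilon}$. By Proposition~\ref{P.forms} and (R2), there
is one random variable $Z\prec1$ such that, for all $\lambda\in\Lambda$, each of the four
sums is bounded in absolute value by
\[
Z\sqrt{\Upsilon(\lambda)/n}\le\te\,\Upsilon(\lambda)+\frac{Z^2}{\te\,n}.
\]
By Lemma~\ref{L.trig}(iii), $|P(\lambda)-\wh\varsigma|\lambda|^2/n|\le\wh\varsigma/n$. So
Lemma~\ref{L.good} gives
\[
|B(\lambda)+P(\lambda)-\Upsilon(\lambda)|\le C\te\,\Upsilon(\lambda)+6/n+6\cdot\one_{G^c}.
\]
Consequently there are a number $\rho=O(\te+\delta)$ and a random variable
$W\prec1/n$ such that
\[
|\Err-\Upsilon|\le\rho\Upsilon+W\quad\text{and}\quad|J+K-\Upsilon|\le\rho\Upsilon+W
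\qquad\text{on all of }\Lambda .
\]
Since $\wh\lambda$ minimizes $J$, the second inequality yields
$(1-\rho)\Upsilon(\wh\lambda)\le(1+\rho)\min_\Lambda\Upsilon+2W$. Since $\rho\to0$, the
first then yields
\[
\Err(\wh\lambda)\le\frac{(1+\rho)^2}{1-\rho}\,\min_\Lambda\Upsilon+4W .
\]
By the orthogonality of $\Phi$, $\Err(\wh\lambda)$ is the squared $L_2$ distance from
$\wh S_*$ to the step function with values $S_d(z_l)$. That step function is uniformly
within $C/d$ of $S$. Hence
$\|\wh S_*-S\|^2\le(1+\te)\Err(\wh\lambda)+C/(\te\,n)$, and it remains to take
expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T.up}]
Let $\sigma=\varsigma_*\in[\epsilon,1]$ and $\omega=\omega(\sigma)$. Take the vector
\eqref{weights} with $\alpha=(k,t)$, where $t$ is a grid value nearest to $r/\sigma$.
By $\mathbf H_1$ we have $\omega_\alpha\sim\omega$, $j_*\to\infty$ and $j_*=o(\omega)$.
Since $0\le1-\lambda_j\le(j/\omega_\alpha)^k\one_{\{j\ge j_*\}}$,
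\[
B(\lambda)\le\frac r{\omega_\alpha^{2k}}\,\sup_{j\ge j_*}\frac{j^{2k}}{a_j}
\sim\frac r{(\pi\omega)^{2k}} .
\]
Moreover,
\[
|\lambda|^2\le j_*+\omega_\alpha\int_0^1(1-u^k)^2du\sim\frac{2k^2\,\omega}{(k+1)(2k+1)} .
\]
With \eqref{omega} these bounds give
\begin{equation}\label{pinsker}
B(\lambda)+\frac{\sigma|\lambda|^2}n\le(1+o(1))\,\frac k{k+1}\,\frac{\sigma\omega}n
=(1+o(1))\,l_k(r)\Big(\frac\sigma n\Big)^{k_1}.
\end{equation}
The left side is $\Upsilon(\lambda)$, and $\upsilon(S)=\sigma^{-k_1}$. The theorem follows
from Proposition~\ref{P.oracle} with $\bb<1-k_1$.
\end{proof}

\appendix
\section{Appendix}

\subsection{The prior distribution}

\begin{lemma}\label{L.prior}
For every $\kappa>1$ there are an integer $N$ and a smooth probability density
$\varrho$ on $\bbr^N$, vanishing for $|u|^2\ge N$, such that
$\int(\partial_i\varrho)^2/\varrho\le\kappa$ for $1\le i\le N$.
\end{lemma}

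\begin{proof}
Choose $0<c<1$ with $c^{-2}<\kappa$, and a smooth function $\psi$ with compact support
in $(c,1)$ and $\int\psi^2=1$. Let $V\in\bbr^N$ have a uniform direction and an
independent length with density $\psi^2$. The density $g$ of $V$ is proportional to
$|u|^{1-N}\psi^2(|u|)$. Thus $|\nabla\ln g|\le N/c+2|\dot\psi/\psi|(|u|)$ wherever
$g>0$, and Minkowski's inequality gives
\[
\E|\nabla\ln g(V)|^2\le(N/c+2\|\dot\psi\|)^2 .
\]
By symmetry, each coordinate carries a fraction $1/N$ of this information. Passing to
the density $\varrho$ of $\sqrt N\,V$ divides it by $N$ again. So
$\int(\partial_i\varrho)^2/\varrho\le(1/c+2\|\dot\psi\|/N)^2$, which is less than
$\kappa$ for large $N$.
\end{proof}

\subsection{The trigonometric basis}

\begin{lemma}\label{L.trig}
Let $[a,b]=[0,1]$ and let $d$ be odd.
\begin{itemize}
\item[(i)] The matrix $(\phi_j(z_l)/\sqrt d)_{1\le j,l\le d}$ is orthogonal, and
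$\sum_{i=1}^n\phi_j^2(x_i)=n$ for $j<n$.
\item[(ii)] If $S\in\cW_{k,r}$, then $|S-\sum_{j\le d}\theta_j\phi_j|_*\le C/d$.
\item[(iii)] If $\lambda\in[0,1]^d$ is nonincreasing, then
$\big|\sum_j\lambda_j^2\phi_j^2(x)-|\lambda|^2\big|\le1$ for all $x$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) holds because $\cos(2\pi\nu l/m)$ and $\sin(2\pi\nu l/m)$ sum to zero over
$1\le l\le m$ for every integer $0<|\nu|<m$. For (ii), note that
$\sum_{j>d}|\theta_j|\le(r\sum_{j>d}a_j^{-1})^{1/2}\le Cd^{1/2-k}$, that $k\ge2$, and that
$S$ is continuous. The difference in (iii) equals
$\sum_{1\le i<d/2}(\lambda_{2i}^2-\lambda_{2i+1}^2)\cos(4\pi ix)$, and these coefficients
are nonnegative with sum at most $1$.
\end{proof}

\subsection{The moment rules}\label{A.rules}

Write $\|X\|_\ell=(\E|X|^\ell)^{1/\ell}$. Rule (R1) follows from the inequalities of
Minkowski and H\"older. For (R2), use
$\|\max_i|X_i|\|_\ell\le n^{C/\ell'}\max_i\|X_i\|_{\ell'}$ with $\ell'\ge\ell$ as large as
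needed. Burkholder's inequality \cite{Burk} states that martingale differences satisfy
$\|\sum_iX_i\|_\ell\le C_\ell\|(\sum_iX_i^2)^{1/2}\|_\ell$ for $1<\ell<\infty$, where
$C_\ell$ depends only on $\ell$. For $\ell\ge2$, Minkowski's inequality bounds the right
side by $C_\ell(\sum_i\|X_i\|_\ell^2)^{1/2}$, which gives (R3). For (R4), bound the
indicator by $(|X|/\te^2)^m$ with a fixed integer $m\ge1/c$ and use (R1).

\subsection{The role of the Gaussian density}\label{A.gauss}

This subsection justifies Remark~\ref{R.hyp}(a) and is not used in the proofs above.
For $\varsigma=1$ the class of \cite{ABP21} forces $\E\xi_1^6\le6$. We show that the
conclusion of Theorem~\ref{T.low} then fails when $[a,b]=[0,1]$ and $r<1/3$.

Let $\langle\cdot\rangle$ be the average over the whole $l$th window, and put
$\bar y=\langle y_{j-1}\rangle$. Let $\bar S$ be the point of $[-1,1]$ nearest to
$\langle y_{j-1}y_j\rangle/\langle y_{j-1}^2\rangle$. By \eqref{lln},
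$\Delta:=\bar S-S(z_l)\prec d^{-1/2}$. Averaging \eqref{model} gives
$\bar y\prec d^{-1/2}$. Replace \eqref{Y} by
\[
Y_l'=\bar S+\tfrac13(1-\bar S^2)\,\big\langle(y_{j-1}-\bar y)(y_j-\bar Sy_{j-1})^3\big\rangle .
\]
Up to a term $\prec1/d$, the cube equals $\xi_j^3-3\Delta y_{j-1}\xi_j^2$. Also
$\gamma_l\langle y_{j-1}^2\xi_j^2\rangle-1\prec d^{-1/2}$ by \eqref{lln} and (R3). So the
terms linear in $\Delta$ cancel, and
\[
Y_l'-S(z_l)-\eta_l'\prec1/d,\qquad
\eta_l'=\tfrac13\gamma_l\,\big\langle y_{j-1}(\xi_j^3-\E\xi_1^3)\big\rangle .
\]
The $\eta_l'$ are centred and uncorrelated, with variances at most
$(\frac69+o(1))/m_l$. Build $\wh S_\lambda$ from the $Y_l'$, using the fixed vector
$\lambda$ of \eqref{pinsker} for $\sigma=2/3$. By Lemma~\ref{L.trig}, its risk is at most
\[
(1+o(1))\Big(B(\lambda)+\frac{2|\lambda|^2}{3n}\Big)+O(n^{\bb-1})
\le(1+o(1))\,l_k(r)\Big(\frac2{3n}\Big)^{k_1}.
\]
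But $\varsigma_*\ge1-r>2/3$ on $\cW_{k,r}$. The normalized maximal risk of this estimator
therefore has upper limit strictly below $l_k(r)$.

\end{document}
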